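# Optimal Regression Bounds for Hostile Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bounds of Alquier and Guedj apply to *hostile data*: heavy-tailed time series whose dependence is controlled only between two observations at a time. Their worked examples are linear regressions, and their rates are much slower than those known for independent samples. This paper asks how much of this loss is caused by the data. With no assumption on the inputs, we compute up to universal constants the minimax excess risk of linear regression in terms of the sample size $n$, the dimension $k$, the confidence level $\delta$, the moments of the output and the two-point mixing coefficients. The dimension enters through its square: for bounded outputs and pairwise independent observations, the rate is $k^2/(n\delta)$. We also derive the optimal sample size under a small-ball condition, and the optimal rate for their auto-regression example.

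## 1 Introduction

Linear regression from independent observations is well understood: with $k$ inputs and a bounded output, the excess risk is of order $k/n$. Most extensions to time series recover independence by cutting the sample into blocks, which requires the whole past to be almost independent of the future.

Alquier and Guedj (2018) ask for much less. Their mixing coefficient $\alpha_j$ compares the single observation at time $0$ with the single observation at time $j$, and it vanishes for any pairwise independent sequence. This suffices for their PAC-Bayesian bound, which they apply to regression and auto-regression with quadratic loss. Their oracle inequalities are then of order $(n\delta)^{-1/(2+d)}$, where the complexity exponent $d$ grows with $k$. It is natural to ask what the best possible procedure achieves on such data, and in particular whether it recovers the rate $k/n$.

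Three lines of work are close to this question.

- For independent data and bounded outputs, no assumption on the inputs is needed. Forster and Warmuth (2002) obtain the rate $k/n$ in expectation, and Mourtada et al. (2021) obtain $[k\log(n/k)+\log(1/\delta)]/n$ in probability. Non-linear predictors are necessary in this generality (Shamir, 2015). Under a small-ball condition, ordinary least squares is analyzed by Lecué and Mendelson (2016).
- For dependent data, Nagaraj et al. (2020) give minimax results for Markov chains, and Ziemann et al. (2023) give sharp bounds under $\beta$-mixing and a fourth moment condition on the inputs. These assumptions involve the whole past, and the bounds are linear in $k$.
- In derandomization, Alon and Nussboim (2008) show that a dense random graph with pairwise independent edges can be disconnected, and Doron et al. (2020) study spectral sparsification with limited independence. A quadratic threshold is visible there, for the task of subsampling a known graph.

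This paper gives matching upper and lower bounds under two-point mixing. To our knowledge, no such result was available even for pairwise independent observations.

We now state the main result. Let $Z_i=(X_i,Y_i)\in\mathbb R^k\times\mathbb R$, $i\in\mathbb Z$, be a stationary sequence with marginal law $P$. We observe $Z_1,\dots,Z_n$, and write $Ph=\mathbb E h(Z_1)$ and $P_nh=\frac1n\sum_{i=1}^n h(Z_i)$. Put $f_\theta=\langle\theta,\cdot\rangle$ and, for any function $f$,
$$
R(f)=P\big[(Y-f(X))^2\big],\qquad \mathcal E(f)=R(f)-\inf_{\theta\in\mathbb R^k}R(f_\theta).
$$
An estimator may be randomized and may return any function. By Jensen's inequality, our lower bounds therefore also apply to aggregation distributions. The two-point mixing coefficients are
$$
\alpha_j=\sup_{A,B}\big|\mathbb P(Z_0\in A,\,Z_j\in B)-P(A)P(B)\big|.
$$

**Definition 1.** Let $s\in[2,\infty]$ and let $a=(a_j)_{j\ge0}$ be a nonnegative sequence with $a_0=1$. We denote by $\mathcal H(k,s,a)$ the set of stationary sequences such that $\|Y_1\|_{L^s}\le1$ and $\alpha_j\le a_j$ for all $j\ge1$.

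**Definition 2.** For $t\in(0,1]$, let
$$
V_n(t)=\frac1n\sum_{j=0}^{n-1}\min(a_j,t),\qquad \Psi_n(t)=\frac{k^2V_n(t)}{t^2}.
$$
Let $\tau$ be the smallest $t\in(0,1]$ such that $\Psi_n(t)\le\delta$, with $\tau=1$ if there is none.

**Theorem 1.** *Fix $n,k\ge1$, $s\in[2,\infty]$ and $t\in(0,1]$.*

*(i) There is an estimator $\hat f_t$, which does not depend on $a$, such that for any sequence in $\mathcal H(k,s,a)$,*
$$
\mathbb P\big(\mathcal E(\hat f_t)>36\,t^{1-2/s}\big)\le10^9\,\Psi_n(t).
$$

*(ii) Assume that $a$ is nonincreasing. For any estimator $\hat f$ there is a sequence in $\mathcal H(k,s,a)$, with $Y_i=\langle\theta,X_i\rangle$ for some $\theta$, such that*
$$
\mathbb P\big(\mathcal E(\hat f)\ge\tfrac18\,t^{1-2/s}\big)\ge2^{-13}\min\{1,\Psi_n(t)\}.
$$

The constants are not optimized. Let $\mathcal E_n^*(\delta)$ be the infimum of the numbers $x$ for which some estimator satisfies $\mathbb P(\mathcal E(\hat f)>x)\le\delta$ on all of $\mathcal H(k,s,a)$.

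**Corollary 1.** *There are universal constants $c,C>0$ such that, for any nonincreasing $a$ and any $\delta\in(0,2^{-14}]$,*
$$
c\,\tau^{1-2/s}\le\mathcal E_n^*(\delta)\le C\,\tau^{1-2/s}.
$$

When $\Delta=k^2/(n\delta)\le1$, the order of $\tau$ is as follows, with constants depending on $r$ in the last two cases.

| $a_j$, $j\ge1$ | order of $\tau$ |
|---|---|
| $0$ | $\Delta$ |
| $e^{-j}$ | $\Delta\log(e/\Delta)$ |
| $j^{-r}$, $r>1$ | $\Delta^{r/(r+1)}$ |
| $j^{-r}$, $0<r<1$ | $\min\{1,k/\sqrt{n^r\delta}\}$ |

So the exponent of $n$ need not deteriorate with the dimension. On the other hand, no robust method can remove the polynomial dependence on $\delta$, and $k$ must be replaced by $k^2$, even without noise.

*Proof of Corollary 1.* The function $\Psi_n$ is continuous, tends to infinity at $0$, and $t\Psi_n(t)$ is nonincreasing. Hence $\Psi_n(\tau)\ge\delta$, with equality if $\tau<1$. For the upper bound, use (i) with $t=10^9\tau$ if this is at most $1$. Otherwise use the zero predictor, whose risk is at most $1$. For the lower bound, use (ii) with $t=2^{-14}\tau$. Then $\Psi_n(t)\ge2^{14}\delta$, so the probability is at least $2\delta$. ∎

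**Remark 1.** The square is the price of not knowing $\Sigma=P[XX^\top]$. If $\Sigma$ is known and invertible, $|Y|\le1$ and the data are pairwise independent, then the projection estimator $\Sigma^{-1}P_n[XY]$ of Tsybakov (2003) has expected excess risk $\mathbb E\|(P_n-P)[Y\Sigma^{-1/2}X]\|^2\le k/n$.

Section 2 controls the empirical covariance of arbitrary inputs. Section 3 defines the estimator and proves (i). Section 4 builds hostile samples and proves (ii). Section 5 treats small-ball designs and auto-regression.

## 2 Bounding the covariance term

In this section and the next, we fix $t\in(0,1]$, put $L=k/t$, and assume that $\alpha_j\le a_j$. As in Alquier and Guedj (2018), dependence is handled through a second moment and Markov's inequality. We need a version for vectors that is free of their dimension. Covariance inequalities of this type go back to Dehling and Philipp (1982).

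**Proposition 1.** *Let $h$ take values in a Euclidean space, with $\|h\|\le K$ and $P\|h\|^2\le K^2t$. Then for any $x>0$,*
$$
\mathbb P\big(\|(P_n-P)h\|>x\big)\le\frac{16K^2V_n(t)}{x^2}.
$$

*Proof of Proposition 1.* Let $c_j=\mathbb E\langle h(Z_0),h(Z_j)\rangle-\|Ph\|^2$. By Cauchy–Schwarz, $|c_j|\le K^2t$.

We use Grothendieck's inequality (see Pisier, 2012): if $|\sum\mu_{pq}s_ps'_q|\le1$ for all signs $s_p,s'_q$, then $|\sum\mu_{pq}\langle x_p,y_q\rangle|\le2$ for all $x_p,y_q$ in the unit ball of a Hilbert space. If $h$ takes finitely many values $h_p$, put
$$
\mu_{pq}=\mathbb P(h(Z_0)=h_p,\,h(Z_j)=h_q)-P(h=h_p)P(h=h_q).
$$
Then $\sum\mu_{pq}s_ps'_q$ is the covariance of two signs, so its absolute value is at most $4\alpha_j$. Thus $|c_j|\le8K^2\alpha_j$, and this extends to any $h$ by uniform approximation. Finally,
$$
\mathbb E\|(P_n-P)h\|^2\le\frac2n\sum_{j=0}^{n-1}|c_j|\le16K^2V_n(t),
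$$
and Markov's inequality concludes. ∎

The inputs are not bounded. However, after removing a small mass, any distribution is bounded relative to its own covariance. The weights below are those of the scatter M-estimators of Maronna (1976); see also the outlier removal of Dunagan and Vempala (2004). They depend on $P$ and are used only in the analysis.

**Proposition 2.** *For any measurable $G\subset\mathbb R^k\times\mathbb R$ there is a function $w$, with $0\le w\le\mathbf 1_G$ and $P[\mathbf 1_G-w]\le2t$, such that for all $u\in\mathbb R^k$ the quantity $\|u\|_w^2:=P[wf_u^2]$ is finite and*
$$
wf_u^2\le L\|u\|_w^2\quad\text{everywhere}.\tag{1}
$$

*Proof of Proposition 2.* Choose a bounded set $G'\subset G$ with $P(G\setminus G')\le t$, and put $\Sigma'=P[\mathbf 1_{G'}XX^\top]$. For $A$ positive definite and $\epsilon>0$, let
$$
w_A=\frac{\mathbf 1_{G'}}{1+X^\top A^{-1}X/L},\qquad \Phi_\epsilon(A)=\epsilon I+P[w_AXX^\top].
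$$
The map $\Phi_\epsilon$ is continuous, is monotone for the semidefinite order, and takes values between $\epsilon I$ and $\epsilon I+\Sigma'$. Its iterates from $\epsilon I+\Sigma'$ therefore decrease to a fixed point $A_\epsilon$. Each iterate is nondecreasing in $\epsilon$, and so is $A_\epsilon$.

Since $\mathbf 1_{G'}-w_A=w_AX^\top A^{-1}X/L$, we have
$$
P[\mathbf 1_{G'}-w_{A_\epsilon}]=\frac1L\operatorname{tr}\big(A_\epsilon^{-1}(A_\epsilon-\epsilon I)\big)\le t.
$$
By Cauchy–Schwarz, $w_{A_\epsilon}f_u^2\le L\,u^\top A_\epsilon u$. As $\epsilon\downarrow0$, $w_{A_\epsilon}$ decreases to a function $w$, and $A_\epsilon\to P[wXX^\top]$ by dominated convergence. Both inequalities pass to the limit. ∎

Let $A=P[wXX^\top]$ and $\tilde X=\sqrt w\,A^{-1/2}X$, with a pseudo-inverse if needed. By (1), $\sqrt wX$ is orthogonal to the kernel of $A$, and
$$
\sqrt w\,f_u(X)=\langle A^{1/2}u,\tilde X\rangle,\qquad \|A^{1/2}u\|=\|u\|_w,\qquad\|\tilde X\|^2\le L,\qquad P\|\tilde X\|^2\le k=Lt.\tag{2}
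$$
Applying Proposition 1 to $h=\tilde X\tilde X^\top$, with the Frobenius norm and $K=L$, gives the following result. This is where $k^2$ appears.

**Corollary 2.** *For any $x>0$, with probability at least $1-16\Psi_n(t)/x^2$, we have $P_n[wf_u^2]\ge(1-x)\|u\|_w^2$ for all $u$.*

## 3 Trimmed estimator and oracle inequality

Clipped least squares fails with constant probability even on independent data (Mourtada et al., 2021). We use least trimmed squares (Rousseeuw, 1984) in two stages, on the model of the star algorithm of Audibert (2007).

**Definition 3.** Put $b=t^{-1/s}$, $\eta=t/(180k)$ and $N=\lfloor\eta n\rfloor$. Replace $Z_i$ by $(0,0)$ whenever $|Y_i|>b$. For $T\subset\{1,\dots,n\}$, let $S(T)=\min_\theta\sum_{i\notin T}(Y_i-f_\theta(X_i))^2$, and choose
$$
T_1\in\arg\min_{|T|\le N}S(T),\qquad T_2\in\arg\min_{|T|\le N}S(T_1\cup T),
$$
with ties broken by a fixed rule. Let $\hat\theta$ be the minimum-norm least squares fit outside $T_1\cup T_2$, and
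$$
\hat f_t=\max\{-b,\min\{b,f_{\hat\theta}\}\}.
$$

Let $E_T$ be the subspace of vectors of $\mathbb R^n$ that agree outside $T$ with $(f_\theta(X_i))_i$ for some $\theta$. Let $\mathbf Y=(Y_i)_i$. Its orthogonal projection $\hat F$ on $E_{T_1\cup T_2}$ has coordinates $f_{\hat\theta}(X_i)$ outside $T_1\cup T_2$. The next inequality is a variant of the star inequality of Liang et al. (2015).

**Proposition 3.** *If $|T|\le N$ and $F\in E_T$, then*
$$
\|\mathbf Y-F\|^2-\|\mathbf Y-\hat F\|^2\ge\tfrac19\|\hat F-F\|^2.
$$

*Proof of Proposition 3.* Let $\Gamma$ be the left-hand side and $F^1$ the projection of $\mathbf Y$ on $E_{T_1}$. By the choice of $T_1$, $\|\mathbf Y-F^1\|\le\|\mathbf Y-F\|$. Since $F^1\in E_{T_1\cup T_2}$, Pythagoras' theorem gives $\|F^1-\hat F\|^2\le\Gamma$. Since $(F+F^1)/2\in E_{T_1\cup T}$, the choice of $T_2$ and the parallelogram law give
$$
\|\mathbf Y-\hat F\|^2\le\|\mathbf Y-F\|^2-\tfrac14\|F-F^1\|^2.
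$$
So $\|F-F^1\|^2\le4\Gamma$, and $\|\hat F-F\|\le3\sqrt\Gamma$. ∎

*Proof of Theorem 1 (i).* **Reduction to bounded outputs.** The replacement in Definition 3 increases neither the $\alpha_j$ nor the risk of any $f_\theta$. It decreases the risk of a function bounded by $b$ by at most $4P[Y^2\mathbf 1_{|Y|>b}]\le4t^{1-2/s}$. Since $b^2t=t^{1-2/s}$, it suffices after rescaling to prove the bound $32t$ when $|Y|\le1$ and $b=1$.

**Four events.** Let $\theta$ minimize $R(f_\theta)$. It exists by projection on the square-integrable linear functions. Put
$$
\varepsilon=Y-f_\theta(X),\qquad G=\{|\varepsilon|\le10\},\qquad B=P[\varepsilon^2\mathbf 1_{G^c}],\qquad Q=\frac{2(B+t)}{\eta}\ge360.
$$
Take $w$ from Proposition 2, and define
$$
T=\{i:\varepsilon_i^2>Q\},\qquad h=(1-w)\,\varepsilon^2\,\mathbf 1_{\varepsilon^2\le Q}.
$$
We have $P(\varepsilon^2>Q)\le B/Q\le\eta/2\le t$. Also $0\le h\le Q$ and $Ph\le B+200t\le100\eta Q\le Qt$. Consider the events:

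(a) $P_n[wf_u^2]\ge0.99\|u\|_w^2$ for all $u$;

(b) $|(P_n-P)[w\varepsilon f_u]|\le\sqrt t\,\|u\|_w$ for all $u$;

(c) $|T|\le N$;

(d) $P_nh\le Ph+(B+t)/20$.

Corollary 2 handles (a). For the others we apply Proposition 1:

- for (b), to $\sqrt w\,\varepsilon\tilde X$, with $K^2=100L$ and $x=\sqrt t$, using (2);
- for (c), to $\mathbf 1_{\varepsilon^2>Q}$, with $K=1$ and $x=\eta/2$;
- for (d), to $h$, with $K=Q$ and $x=Q\eta/40$.

The total probability of failure is at most
$$
16\big(10^4+100+4\cdot180^2+1600\cdot180^2\big)\Psi_n(t)\le10^9\Psi_n(t).
$$
From now on we assume that the four events hold.

**The weighted risk.** Let $F_i=f_\theta(X_i)$ outside $T$ and $F_i=Y_i$ on $T$. Put $e=\mathbf Y-F$, $U=\hat F-F$ and $u=\hat\theta-\theta$. Proposition 3 reads $\frac{10}9\|U\|^2\le2\langle e,U\rangle$, that is,
$$
\frac{10}9\sum_{i=1}^n(U_i-0.9\,e_i)^2\le0.9\sum_{i=1}^ne_i^2.
$$
As $w(Z_i)=0$ for $i\in T$, we have $e_i^2=w(Z_i)\varepsilon_i^2+h(Z_i)$ for every $i$.

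Outside $T\cup T_1\cup T_2$, the $i$-th term on the left is at least $\frac{10}9w(Z_i)(f_u(X_i)-0.9\,\varepsilon_i)^2$. There are at most $3\eta n$ other indices, and for each of them this last quantity is at most $3L\|u\|_w^2+180$, by (1). Since $\eta L=1/180$, we obtain
$$
\tfrac{10}9P_n\big[w(f_u-0.9\,\varepsilon)^2\big]\le0.9\,P_n[w\varepsilon^2]+0.9\,P_nh+\tfrac1{20}\|u\|_w^2+3t.
$$
The terms in $P_n[w\varepsilon^2]$ cancel when the square is expanded. Then (a) and (b) give
$$
P\big[w(f_u^2-2\varepsilon f_u)\big]\le0.9\,P_nh+3t+2\sqrt t\,\|u\|_w-\tfrac1{20}\|u\|_w^2\le0.9\,P_nh+23t.\tag{3}
$$

**The removed mass.** Because of the clipping, $(Y-\hat f_t(X))^2\le w(\varepsilon-f_u)^2+4(1-w)$. Put $B'=P[(1-w)\varepsilon^2]$. Then $B'\ge B$, $B'\ge Ph$ and $P[1-w]\le2t+B/100$. By (3) and (d),
$$
\begin{aligned}
\mathcal E(\hat f_t)&\le P\big[w(f_u^2-2\varepsilon f_u)\big]-B'+4P[1-w]\\
&\le-0.1\,B'+0.045\,(B+t)+31t+0.04\,B\ \le\ 32t.\qquad∎
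\end{aligned}
$$

## 4 Construction of hostile samples

We build a sample that lies in a random hyperplane, while a constant fraction of the nonzero inputs of the population lies outside it. The regression function cannot be identified there.

### 4.1 The pairwise independent setting

Let $m$ be an odd power of $2$, $\mathbb F$ the field with $m$ elements, and $\chi(x)=(-1)^{\operatorname{Tr}x}$. Recall that $\chi(x^2)=\chi(x)$. As the power is odd, $\chi(1)=-1$ and cubing is a bijection of $\mathbb F$. Put $\mathbb G=\mathbb F^2$ and $M=m^2$. For $g=(p,q)\in\mathbb G$, let
$$
z_g=\big(\chi(px^3+qx)\big)_{x\in\mathbb F}\in\{-1,1\}^m.
$$
The following properties are classical (Gold, 1968; Carlet et al., 1998). We include the short proof.

**Proposition 4.** *There is a set $D\subset\mathbb G$, with $0\in D$ and $M/2\le|D|\le3M/4$, such that:*

1. *$\langle z_v,z_g\rangle=0$ if $g+v\in D\setminus\{0\}$, and $|\langle z_v,z_g\rangle|=\sqrt{2m}$ if $g+v\notin D$;*
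2. *for $v$ uniform on $\mathbb G$, $\mathbb P(g,g'\in v+D)$ is the same for all $g\ne g'$.*

*Moreover, for $g$ uniform, $\mathbb E\langle u,z_g\rangle^2=\|u\|^2$ and $\mathbb E\langle u,z_g\rangle^4\le3\|u\|^4$.*

*Proof of Proposition 4.* We have $\langle z_v,z_g\rangle=W(g+v)$, where $W(p,q)=\sum_x\chi(px^3+qx)$, and
$$
W(p,q)^2=\sum_{d}\chi(pd^3+qd)\sum_x\chi\big((pd+p^2d^4)x^2\big).
$$
For $p\ne0$, the inner sum vanishes unless $d=0$ or $d=d_p:=p^{-1/3}$. Put $d_0=0$ and $\phi(p,q)=\chi(qd_p)$. Then $W(g)^2=m(1-\phi(g))$ for every $g\ne0$, so $D=\{\phi=1\}$ satisfies the first claim.

The map $p\mapsto d_p$ is a bijection. Summing first over $q$ gives $\sum_g\phi(g)=m$, and $\sum_g\phi(g)\phi(g+g')=0$ for $g'\ne0$. Since $\mathbf 1_D=(1+\phi)/2$, this yields $|D|=(M+m)/2$ and the second claim.

Finally, $\mathbb E\prod_lz_g(x_l)$ equals $1$ if $\sum x_l=\sum x_l^3=0$, and $0$ otherwise. For two points this means $x_1=x_2$. For four points with sum zero, $\sum x_l^3=(x_1+x_2)(x_1+x_3)(x_2+x_3)$, so the points must be equal in pairs. ∎

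**Proposition 5.** *For any $N\ge0$ there are random elements $v,g_1,\dots,g_N$ of $\mathbb G$, with the $g_i$ uniform and pairwise independent, such that*
$$
\mathbb P\big(\langle z_v,z_{g_i}\rangle=0\text{ for all }i\big)\ge\frac{M}{16(N+M)}.
$$

*Proof of Proposition 5.* Let $N'$ be the multiple of $M$ in $(N,N+M]$, and let $v$ be uniform. Consider two ways to draw $g_1,\dots,g_{N'}$.

- Choose a uniform subset $S$ of $v+D$ with $M/4$ elements, then draw the $g_i$ independently and uniformly from $S$.
- List each element of $\mathbb G$ exactly $N'/M$ times, in a uniformly random order.

In both cases, for $i\ne j$, the law of $(g_i,g_j)$ is constant on the diagonal and constant off the diagonal. For the first scheme this follows from Proposition 4. The diagonal has mass $p_1=4/M$ in the first scheme and $p_2=(N'/M-1)/(N'-1)<1/M$ in the second. Use the first scheme with probability
$$
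\lambda=\frac{1/M-p_2}{p_1-p_2}\ge\frac{M-1}{4(N'-1)}\ge\frac M{8N'},
$$
and the second otherwise. The diagonal now has mass $1/M$, so $(g_i,g_j)$ is uniform on $\mathbb G^2$. In the first scheme, $v\notin S$ with probability at least $1/2$, and then all the inner products vanish. ∎

### 4.2 Mixing observations

Let $\mu$ be the law that gives mass $1-t$ to a symbol $*$ and spreads mass $t$ uniformly on $\mathbb G\times\{-1,1\}$. We say that a collection of such values is *blind to $v$* if each of them is either $*$ or a pair $(g,y)$ with $\langle z_v,z_g\rangle=0$.

**Proposition 6.** *Let $a$ be nonincreasing and $x=MV_n(t)/t^2$. There are a stationary sequence $(\omega_i)$, with marginal law $\mu$ and coefficients $\alpha_j\le a_j$, and a random $v\in\mathbb G$, such that $(\omega_1,\dots,\omega_n)$ is blind to $v$ with probability at least $\frac{x}{128(1+x)}$.*

*Proof of Proposition 6.* **Thinning.** Given $N$ positions, declare each one active with probability $t$, independently. Fill the active positions using Proposition 5 and independent signs, and the others with $*$. The resulting variables are pairwise independent with law $\mu$. By Jensen's inequality, they are blind to $v$ with probability at least
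$$
\frac{M}{16(tN+M)}.\tag{4}
$$

**Repetition.** Put $c_j=\min(a_j,t)/t$ for $0\le j<n$, and $c_j=0$ for $j\ge n$. For $1\le\ell\le n$, let
$$
\lambda_\ell=c_{\ell-1}-c_\ell,\qquad x_\ell=\frac{M\ell}{nt},\qquad r_\ell=\lceil x_\ell\rceil,\qquad\Lambda=\sum_\ell\lambda_\ell r_\ell.
$$
The $\lambda_\ell$ are nonnegative and sum to $1$, and $\sum_\ell\lambda_\ell x_\ell=x$. Hence $1\le\Lambda\le1+x$.

We build a block of length $2n$ as follows. Draw $\ell$ with probability $\lambda_\ell r_\ell/\Lambda$. Cut the block into $\lceil2n/\ell\rceil$ intervals of length at most $\ell$, and give each interval its own pool of $r_\ell$ variables. Generate all these $N\le3nr_\ell/\ell$ variables jointly by the thinning step. Each time index then copies a uniformly chosen member of its pool, the choices being independent.

Given $\ell$, we have $tN\le3Mr_\ell/x_\ell$, so (4) is at least $x_\ell/(64r_\ell)$. Averaging over $\ell$, the block is blind to its own $v$ with probability at least $x/(64\Lambda)$.

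**Stationarity.** Concatenate independent blocks and apply a uniform shift modulo $2n$. With probability at least $1/2$, the times $1,\dots,n$ fall in one block. Taking the $v$ of the block containing time $1$ gives the announced probability.

Two times at distance $j\ge1$ copy the same variable with a probability $p_j\le\sum_{\ell>j}\lambda_\ell/\Lambda\le c_j$. Otherwise their values are independent. Therefore
$$
\alpha_j=p_j\sup_{A,B}|\mu(A\cap B)-\mu(A)\mu(B)|.
$$
Replacing $A$ by its complement, we may assume $*\notin A$, and then both terms lie in $[0,t]$. So $\alpha_j\le tc_j\le a_j$. ∎

When $m=2$, $z_g$ is uniform on $\{(1,1),(1,-1)\}$, and a blind sample misses one of these two vectors. Let $z$ be the one that is more likely to be missed. Put $\xi_i=y$ if $\omega_i=(g,y)$ with $z_g=z$, and $\xi_i=0$ otherwise. We obtain the following.

**Corollary 3.** *Let $a$ be nonincreasing and $x=4V_n(t)/t^2$. There is a stationary sequence $(\xi_i)$ in $\{-1,0,1\}$, with $\mathbb P(\xi_i=1)=\mathbb P(\xi_i=-1)=t/4$ and $\alpha_j\le a_j$, such that $\mathbb P(\xi_1=\dots=\xi_n=0)\ge\frac x{256(1+x)}$.*

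*Proof of Theorem 1 (ii).* Put $b=t^{-1/s}$, and assume first that $k\ge3$. Let $m$ be the largest odd power of $2$ with $m\le k-1$. Then $k\le4m$, so $x\ge\Psi_n(t)/16$ in Proposition 6.

For $\gamma\in\mathbb Z^m$, turn $(\omega_i)$ into observations by mapping $*$ to $(0,0)$, and $(g,y)$ to
$$
X=b\,\big(z_g,\ \langle\gamma,z_g\rangle+y\sqrt{m/2},\ 0,\dots,0\big),\qquad Y=by.\tag{5}
$$
This sequence belongs to $\mathcal H(k,s,a)$, and $Y$ is a linear function of $X$. So the excess risk equals the risk, which we denote by $R_\gamma$.

Fix $v$. By Proposition 4, at least $M/4$ elements $g$ satisfy $\langle z_v,z_g\rangle=y\sqrt{2m}$ for some sign $y$. For each of them, $(g,y)$ under $\gamma$ and $(g,-y)$ under $\gamma+z_v$ have the same input and opposite outputs. Hence, for any function $f$,
$$
R_\gamma(f)+R_{\gamma+z_v}(f)\ge\frac M4\cdot\frac t{2M}\cdot2b^2=\frac{t^{1-2/s}}4.\tag{6}
$$

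Use the same $(\omega_i)$ and the same randomization of the estimator for all $\gamma$. Let $I(\gamma)$ be the indicator that the risk of the estimator under $\gamma$ is at least $t^{1-2/s}/8$. On the event $H$ that the sample is blind to $v$, the observations under $\gamma$ and $\gamma+z_v$ coincide. By (6),
$$
I(\gamma)+I(\gamma+z_v)\ge\mathbf 1_H.
$$
Sum over $\gamma\in\{-K,\dots,K\}^m$. Translation by $z_v$ maps this cube injectively into $\{-K-1,\dots,K+1\}^m$, so
$$
2(2K+3)^m\sup_\gamma\mathbb E I(\gamma)\ge(2K+1)^m\,\mathbb P(H).
$$
Letting $K\to\infty$ gives
$$
\sup_\gamma\mathbb EI(\gamma)\ge\frac x{256(1+x)}\ge\frac{\min\{1,\Psi_n(t)\}}{256\cdot17}>2^{-13}\min\{1,\Psi_n(t)\}.
$$

For $k\le2$, use Corollary 3, where $x\ge\Psi_n(t)$. Let the first coordinate of $X_i$ be $\xi_i$, any other being zero, and consider the two models $Y_i=\pm b\xi_i$. The two risks of any function sum to at least $tb^2$, and the samples coincide when all the $\xi_i$ vanish. In one of the models, the risk is thus at least $tb^2/2$ with probability at least $x/(512(1+x))$. ∎

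## 5 Small-ball designs and auto-regression

Alquier and Guedj (2018) close by asking how their approach relates to the small-ball method. For pairwise independent observations, this method turns out to work from a sample size of order $k^2/\delta$ onwards, and nothing works earlier.

**Assumption 1.** We have $P\|X\|^2<\infty$ and $PY^2<\infty$. There are $\kappa,\beta\in(0,1]$ such that $P(f_u^2\ge\kappa^2Pf_u^2)\ge\beta$ for all $u$. The residual $\varepsilon$ of the best linear predictor satisfies $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$.

**Theorem 2.** *Consider stationary, pairwise independent observations.*

*(i) Under Assumption 1, if $n\ge512k^2/(\beta\delta)$, then with probability at least $1-\delta$ the ordinary least squares estimator satisfies*
$$
\mathcal E(f_{\hat\theta})\le\frac{32\,\sigma^2k}{\kappa^4\beta^2\,n\delta}.
$$

*(ii) Let $k\ge3$. For any estimator there is such a sequence, with $|Y|=1$ and satisfying Assumption 1 with $\kappa=1/2$, $\beta=3/16$ and $\sigma=0$, for which*
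$$
\mathbb P\big(\mathcal E(\hat f)\ge1/8\big)\ge2^{-13}\min\{1,k^2/n\}.
$$

For independent data, Lecué and Mendelson (2016) obtain a bound of the form (i) as soon as $n$ is of order $k+\log(1/\delta)$. Here the transition is later and abrupt. For $\sigma\le1$ and small $\delta$, the best guarantee drops from a constant to $O(1/k)$ while $n$ is multiplied by a constant.

*Proof of Theorem 2.* Apply Proposition 2 to the whole space with $t=\beta/4$. Then $P[1-w]\le\beta/2$, so $\|u\|_w^2\ge\frac12\kappa^2\beta Pf_u^2$. By Corollary 2 with $x=1/2$, outside an event of probability $256k^2/(n\beta)\le\delta/2$,
$$
P_nf_u^2\ge\tfrac14\kappa^2\beta\,Pf_u^2\quad\text{for all }u.
$$
The vector $\zeta=P_n[\varepsilon\Sigma^{-1/2}X]$, with a pseudo-inverse if needed, is centered and satisfies $\mathbb E\|\zeta\|^2\le\sigma^2k/n$. So $\|\zeta\|^2\le2\sigma^2k/(n\delta)$ with probability at least $1-\delta/2$. Let $u$ be the error of least squares. The normal equations give
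$$
P_nf_u^2=P_n[\varepsilon f_u]\le\|\zeta\|(Pf_u^2)^{1/2}.
$$
Since $\mathcal E(f_{\hat\theta})=Pf_u^2$, this proves (i).

For (ii), use the construction (5) with $t=1$ and $a_j=0$ for $j\ge1$. Each $f_u(X)$ is a linear form in $(z_g,y)$, so $Pf_u^4\le3(Pf_u^2)^2$ by Proposition 4. The Paley–Zygmund inequality gives the stated $\kappa$ and $\beta$. ∎

We now turn to auto-regression, where $X_i=(1,Y_{i-1})$. Alquier and Guedj (2018, Corollary 2 and Example 1) assume a sixth moment and $\sum_j\alpha_j^{1/3}<\infty$, and obtain an excess risk of order $(n\delta)^{-1/4}$ over $\theta\in[-1,1]^2$.

**Theorem 3.** *Fix $A\ge3$ and $\delta\in(0,2^{-14}]$. Over the stationary series with $\mathbb EY_1^6\le1$ and $\sum_{j\ge1}\alpha_j^{1/3}\le A$, the minimax excess risk at confidence $1-\delta$ is of order $\min\{1,(n\delta)^{-1/2}\}$, with constants depending only on $A$. The lower bound holds even if the regression function is $f_\theta$ for some $\theta\in[-1,1]^2$.*

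*Proof of Theorem 3.* Part (i) of Theorem 1 does not require monotonicity, so we may take $a_j=\alpha_j$. Since $\min(\alpha_j,t)\le\alpha_j^{1/3}t^{2/3}$, we have $\Psi_n(t)\le4(1+A)/(nt^{4/3})$. Choose $t^{4/3}=4\cdot10^9(1+A)/(n\delta)$, or the zero predictor if this exceeds $1$. The bound $36t^{2/3}$ has the required order.

For the lower bound, let $t\le1/8$, $\rho=t^{1/3}\le1/2$, $b=t^{-1/6}$ and $N=1+\lfloor2n\rho\rfloor$. Corollary 3, with $N$ in place of $n$, gives a stationary pairwise independent sequence $(\xi_l)$ such that
$$
\mathbb P(\xi_0=\dots=\xi_{N-1}=0)\ge\frac1{64(4+Nt)}.
$$
Let $(J_i)$ be i.i.d. Bernoulli$(\rho)$ variables, independent of $(\xi_l)$. Put $K_0=0$ and $K_i-K_{i-1}=J_i$, and let $D_i=\min\{d\ge0:J_{i-d}=1\}$. For $\vartheta\in\{-1,1\}$, define
$$
W_i=\vartheta^{D_i}\xi_{K_i},\qquad Y_i=b(1-J_i)W_i.
$$
This series is stationary, $\mathbb EY_1^6\le1$, and $Y_i=b(1-J_i)\vartheta W_{i-1}$. In particular $Z_i$ is a function of $(J_{i-1},J_i,W_{i-1})$.

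We check the mixing condition. Given all the $J_i$, the variables $W_{-1}$ and $W_{j-1}$ have the law of $\xi_0$. They are independent unless $J_0=\dots=J_{j-1}=0$, in which case their joint law is within total variation $t$ of the product law. For $j\ge2$ the pairs $(J_{-1},J_0)$ and $(J_{j-1},J_j)$ are independent, so $\alpha_j\le t(1-\rho)^j$. This also holds for $j=1$, because $P$ has an atom of mass at least $1-t/2$. Hence $\sum_{j\ge1}\alpha_j^{1/3}\le3t^{1/3}/\rho=3$.

Next, $\mathbb E[Y_i\mid Y_{i-1}]=(1-\rho)\vartheta Y_{i-1}$, and the law of $Y_{i-1}$ does not depend on $\vartheta$. The excess risks of any function in the two models therefore sum to at least
$$
2(1-\rho)^2\,\mathbb EY_1^2=(1-\rho)^3t^{2/3}\ge t^{2/3}/8.
$$
By Markov's inequality, $K_n\le N-1$ with probability at least $1/2$. If also $\xi_0=\dots=\xi_{N-1}=0$, then $Y_0=\dots=Y_n=0$ in both models. So for any estimator, in one of the two models,
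$$
\mathbb P\big(\mathcal E(\hat f)\ge t^{2/3}/16\big)\ge\frac1{256\,(5+2nt^{4/3})}.
$$
The choice $t^{4/3}=\min\{1/16,\,2^{-14}/(n\delta)\}$ makes the right-hand side larger than $\delta$. ∎

## 6 Discussion and perspectives

Under two-point mixing, the difficulty of linear regression is described by the single equation $k^2V_n(\tau)=\delta\tau^2$. The cost of the dimension is quadratic. It thus lies between the linear cost for independent data and the exponential cost that the $\chi^2$ divergence charges for a concentrated aggregation distribution.

Some questions remain. The estimator of Definition 3 involves a combinatorial search, and we do not know whether a polynomial-time method attains Theorem 1 in full. The lower bound uses sequences that depend on $n$, with ill-conditioned inputs and large coefficients, so constraints on both $\|X\|$ and $\|\theta\|$ may allow better rates. It also relies on the two-point definition of $\alpha_j$, and the optimal dependence on $k$ under the usual strong mixing coefficients is left open.
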